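# Approximate Solution Paths from Translates of One Parabola

Claude

*Autonomous unpublished manuscript*

## Abstract

Giesen, Laue, Mueller and Swiercy proved that optimization problems that depend concavely on one parameter have $\varepsilon$-approximate solution paths of size $O(1/\sqrt{\varepsilon})$. We prove this theorem by drawing one supporting line and completing one square. The solutions on the path are chosen independently of each other, one for each of $n$ equally spaced translates of a parabola. The argument also gives the optimal constant. In addition, we shorten the analysis of their generic path algorithm.

## 1 Introduction

**Problem description.** Fix a nonempty set $D$, an interval $I=[a,b]$ of length $L>0$, and a function $f:I\times D\to\mathbb R$ that is concave in its first argument and, for each parameter value, bounded below in its second. Write
$$h(t)=\min_{x\in D}f(t,x)=f(t,x_t^*)\qquad\text{and}\qquad \varepsilon(t,x)=f(t,x)-h(t).$$
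Following [7], we call $P\subseteq D$ an *$\varepsilon$-path* if every $t\in I$ has some $x\in P$ with $\varepsilon(t,x)\le\varepsilon$. The question is how small $P$ can be.

As a minimum of concave functions, $h$ is concave. Hence all its chords have slopes between
$$\beta=h'_-(b)\qquad\text{and}\qquad\alpha=h'_+(a).$$
Our bounds are in terms of $S=\alpha-\beta$, which we take to be finite. The bound of [7] requires this too, and Proposition 5 shows that the theorem fails otherwise.

**Motivation.** The standard example is $f(t,x)=r(x)+t\,l(x)$, with a regularizer $r$ and a loss $l$. An $\varepsilon$-path is then a list of models that contains a nearly optimal one for every regularization parameter.

**Previous work.** Giesen et al. [7] build a path greedily, keeping an optimal solution until its error reaches $\varepsilon$. By comparing one-sided derivatives of $f$ and $h$, they show that each step length times the corresponding drop in slope is at least $\varepsilon$. Two telescoping sums and a Cauchy–Schwarz type inequality then limit the number of steps to $\sqrt{LS/\varepsilon}$, and an intermediate value argument shows that the result is a path. (They write $h'_-(a)$ for $\alpha$, which is no smaller when it is defined.) Their lower bound is $\sqrt{LS/(8\varepsilon)}$. Later work treats several parameters [2] and algorithms for further losses [10].

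The same rate is classical in convex approximation. The sandwich algorithm attains it by adaptive subdivision [4, 12], with the iteration bound $\sqrt{9LS/(8\varepsilon)}$ in [4]. Closest to our argument is the method of Dudley [6] and of Bronshteyn and Ivanov [3], who project a net of a surrounding sphere onto a convex body. Its short exposition in [8] uses the contraction property of the projection and a sequence of angle estimates. Chan [5] and Yu et al. [13] adapt the method to select a subset of given points, namely nearest neighbors of the net points; see also [1]. We borrow the idea of solving one auxiliary problem per net point. Our auxiliary objective is, up to sign, a Moreau envelope [9] in the parameter.

**Contributions.** Section 2 proves the upper bound of [7] with parabolas in the role of Euclidean distance. The size of the path is fixed in advance, so there is no sequence or recursion to analyze and nothing to sum. The error bound is a perfect square, so there are no projections or angles to estimate. The path has at most $\lfloor\sqrt{LS/(2\varepsilon)}\rfloor+1$ elements.

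That proof uses nothing from the later sections. Section 3 shows that the bound is optimal to within one element, which closes the gap of $2\sqrt2$ left in [7]. Section 4 reproves the algorithmic theorem of [7], and Section 5 specializes our construction to regularized problems.

## 2 Upper Bound

Place a parabola high above $I$ and lower it for as long as the graph of some $f(\cdot,x)$ remains below it. We keep such an $x$ for each of $n$ horizontal positions of the parabola. A small slack $\eta$ is allowed because the lowest position need not be attained.

**Definition 1.** *Let $\varepsilon>0$ and $n=\lfloor\sqrt{LS/(2\varepsilon)}\rfloor+1$. Since $n^2>LS/(2\varepsilon)$, we can fix $c>0$ with*
$$c\ge \frac SL\qquad\text{and}\qquad \eta:=\varepsilon-\frac c2\Big(\frac Ln\Big)^2>0 .$$
*Cut the interval $J=[a-\alpha/c,\;b-\beta/c]$, which has length at most $2L$, into $n$ equal parts, and let $U$ be the set of their midpoints. For $u\in U$, let $x_u\in D$ minimize*
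$$F_u(x)=\sup_{s\in I}\Big(f(s,x)-\frac c2(s-u)^2\Big)$$
*up to an additive error $\eta$. Put $P=\{x_u\mid u\in U\}$.*

Such $x_u$ exist because $F_u$ is bounded below, as the choice $s=a$ shows.

**Theorem 2.** *$P$ is an $\varepsilon$-path, and $|P|\le\lfloor\sqrt{LS/(2\varepsilon)}\rfloor+1\in O(1/\sqrt\varepsilon)$.*

*Proof.* The size bound holds by construction. Let $t\in(a,b)$. The concave function $f(\cdot,x_t^*)$ has a supporting line at $t$, say of slope $g$, so
$$h(s)\le f(s,x_t^*)\le h(t)+g\,(s-t)\qquad\text{for all }s\in I. \tag{1}$$
Taking $s=a$ and $s=b$ puts $g$ between two chord slopes of $h$, so $\beta\le g\le\alpha$. Thus $t-g/c$ lies in $J$, and hence within $L/n$ of some $u\in U$. By the choice of $x_u$ and by (1),
$$
\begin{aligned}
f(t,x_u)-\frac c2(t-u)^2\;\le\;F_u(x_u)\;&\le\;\eta+F_u(x_t^*)\\
&\le\;\eta+\max_{s\in\mathbb R}\Big(h(t)+g\,(s-t)-\frac c2(s-u)^2\Big)\\
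&=\;\eta+h(t)-g\,(t-u)+\frac{g^2}{2c}.
\end{aligned}
$$
Rearranged, this reads
$$\varepsilon(t,x_u)\;\le\;\eta+\frac c2\Big(t-\frac gc-u\Big)^2\;\le\;\eta+\frac c2\Big(\frac Ln\Big)^2\;=\;\varepsilon .$$

Finally, since $P$ is finite, a single $x\in P$ serves a sequence of interior points $t_k\to a$. It also serves $a$, because $h$ is Lipschitz and concavity gives $f(a,x)\le\liminf_k f(t_k,x)$. The same holds at $b$. ∎

**Remark 3.** The path of [7] consists of optimal solutions. To obtain this here, replace $D$ by $\{x_t^*\mid t\in I\}$, which leaves $h$ unchanged.

On the other hand, Theorem 2 remains true if $h$ is only an infimum. For fixed $t\in(a,b)$, use in place of $x_t^*$ a solution with error at most $\tau$. Then (1) holds with $h(t)+\tau$ on the right, and $g$ is within $O(\tau)$ of $[\beta,\alpha]$. The same computation gives $\min_{x\in P}\varepsilon(t,x)\le\varepsilon+O(\tau)$, and we let $\tau\to0$.

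## 3 Lower Bound

Given $S>0$, we use a scaled version of the example in [7]:
$$f(t,x)=\frac{S}{2L}\big((x-t)^2-t^2\big),\qquad \{a,b\}\subseteq D\subseteq[a,b].$$
This function is affine in $t$ with slope $-Sx/L$. For both choices of $D$ below, $h'_+(a)-h'_-(b)=S$.

If $D=[a,b]$, then $\varepsilon(t,x)=\frac S{2L}(x-t)^2$. Each $x$ therefore serves an interval of length at most $\sqrt{8\varepsilon L/S}$, and every $\varepsilon$-path has at least $\sqrt{LS/(8\varepsilon)}\in\Omega(1/\sqrt\varepsilon)$ elements. This is the argument of [7]. Thinning out $D$ doubles the bound.

**Theorem 4.** *For all $L,S,\varepsilon>0$ there is a problem with these values of $L$ and $S$ whose $\varepsilon$-paths all have at least $\lceil\sqrt{LS/(2\varepsilon)}\rceil$ elements.*

*Proof.* Let $m=\lceil\sqrt{LS/(2\varepsilon)}\rceil-1$. Paths are nonempty, so we may assume $m\ge1$. Take $D=\{a+iL/m\mid i=0,\dots,m\}$. At a parameter $t\in D$, every solution $x\ne t$ has error at least $LS/(2m^2)>\varepsilon$. So an $\varepsilon$-path contains all $m+1$ solutions. ∎

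The bounds of Theorems 2 and 4 coincide unless $\sqrt{LS/(2\varepsilon)}$ is an integer, in which case they differ by one. We next show that $S$ has to be finite.

**Proposition 5.** *There is a problem on $[0,1]$, with $S=\infty$, whose $\varepsilon$-paths have size $\Omega(\varepsilon^{-2/3})$.*

*Proof.* Let $D=\{0,1,2,\dots\}$ and $f(t,j)=j^{-1/2}+(j!)^2\,t$ for $j\ge1$. Let $f(0,0)=0$, and $f(t,0)=1$ for $t>0$. These functions are concave in $t$, and all minima are attained.

For $j\ge16$ and $t_j=((j+1)!)^{-2}$ we have $f(t_j,j)<j^{-1/2}+j^{-2}$, whereas $f(t_j,i)\ge(j-1)^{-1/2}$ for every $i\ne j$. Hence
$$\varepsilon(t_j,i)>\tfrac12j^{-3/2}-j^{-2}\ge\tfrac14j^{-3/2}\qquad(i\neq j).$$
An $\varepsilon$-path thus contains every $j$ with $16\le j\le(4\varepsilon)^{-2/3}$. By Theorem 2, $S$ cannot be finite. ∎

## 4 Generic Algorithm

The algorithm of [7] has a separate analysis there, which distinguishes three step-size formulas and establishes their continuity and monotonicity. All three formulas solve one factored equation, and the step-size bound can be read off from it.

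### 4.1 Step-size and algorithm

Fix $\gamma>1$ and put $e=\varepsilon/\gamma$. Given $t\in(a,b)$, the oracle of [7] supplies $x\in D$ and a polynomial $p$ of degree at most two with
$$\kappa:=-p''\ge0,\qquad p\le h\ \text{ on } I,\qquad f(t,x)-p(t)\le e .$$

**Definition 6.** *Let $\delta=t-a$ and $d=\min\{\delta,\sqrt{2e/\kappa}\}$, with $d=\delta$ if $\kappa=0$. The step-size $\Delta$ is the unique positive solution of $\psi(\Delta)=\varepsilon$, where*
$$\psi(z)=\Big(1+\frac zd\Big)\Big(e+\frac{\kappa d z}{2}\Big).$$

The solution exists and is unique because $\psi$ increases strictly from $e$ to infinity on $[0,\infty)$. Solving for it, with $\rho=e/(\kappa\delta^2)$, recovers [7, Definition 7]:
$$
\Delta=\begin{cases}
\delta(\gamma-1) & \text{if }\kappa=0,\\
\sqrt{2\varepsilon/\kappa+\delta^2(\rho-\frac12)^2}-\delta(\rho+\frac12) & \text{if }\kappa>0,\ \rho\ge\frac12,\\
\sqrt{2\varepsilon/\kappa}\,(1-1/\sqrt\gamma) & \text{if }\kappa>0,\ \rho\le\frac12 .
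\end{cases}
$$

**Lemma 7.** *We have $\varepsilon(s,x)\le\varepsilon$ for all $s\in[t,t+\Delta]\cap I$, and $\Delta\ge(\sqrt\gamma-1)\,d$.*

*Proof.* As in [7], we extend a chord. The function $G(s)=f(s,x)-p(s)-\frac\kappa2(s-t)^2$ differs from $f(\cdot,x)$ by an affine function, so it is concave. It satisfies $G(t)\le e$ and $G(t-d)\ge-\kappa d^2/2$. For $0\le z\le\min\{\Delta,b-t\}$ this gives
$$\varepsilon(t+z,x)\le G(t+z)+\frac{\kappa z^2}2\le\Big(1+\frac zd\Big)G(t)-\frac zd\,G(t-d)+\frac{\kappa z^2}2\le\psi(z)\le\varepsilon .$$
Moreover, $\kappa d^2/2\le e$ implies $\gamma e=\psi(\Delta)\le e\,(1+\Delta/d)^2$, which is the second claim. ∎

The algorithm starts at some $t=\hat t\in(a,b)$, fixed independently of $\varepsilon$. While $t<b$, it calls the oracle, stores $x$, and increases $t$ by $\Delta$. It then treats $[a,\hat t]$ in the same way, using the reflection $s\mapsto a+b-s$.

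### 4.2 Analysis

**Theorem 8** ([7, Theorem 14]). *Suppose there is $K>0$ such that $\kappa\le K$ in all oracle answers for all sufficiently small $\varepsilon$. For such $\varepsilon$, the algorithm returns an $\varepsilon$-path after $O(1/\sqrt\varepsilon)$ oracle calls.*

*Proof.* By Lemma 7, the stored solutions serve every parameter value passed, and each step in either direction has length at least
$$\sigma=(\sqrt\gamma-1)\min\Big\{\hat t-a,\ b-\hat t,\ \sqrt{2\varepsilon/(\gamma K)}\Big\}.$$
So there are at most $L/\sigma+2\in O(1/\sqrt\varepsilon)$ calls. ∎

## 5 Applications

For $f(t,x)=r(x)+t\,l(x)$ and $a\ge0$, Definition 1 can be put in closed form. Here $g=l(x_t^*)$, and the right inequality in (1) is an equality for all real $s$. The proof of Theorem 2 therefore applies unchanged if the supremum defining $F_u$ is taken over all $s\ge0$. This gives
$$F_u(x)=r(x)+\frac1{2c}\max\{0,\;l(x)+cu\}^2-\frac{cu^2}{2},$$
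a penalty familiar from augmented Lagrangian methods [11]. The proof uses only that $[\beta,\alpha]$ contains the chord slopes of $h$, so we may take $\alpha=l(x_a^*)$ and $\beta=l(x_b^*)$.

If $D$, $r$ and $l$ are convex, then so is $F_u$. This includes the support vector machine and the matrix completion program studied in [7]. Once the two endpoint problems are solved, an $\varepsilon$-path is obtained by solving $n$ convex problems to accuracy $\eta$, in any order or in parallel.
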